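# Telling Degradation from Improvement in Correlated Gaussian Rewards: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor of a trained RL agent should raise an alarm when the rewards fall and stay quiet when they rise. The covariance-based tests of Greenberg and Mannor (2021) control false alarms only when nothing changes, and an improvement can trigger them. We determine, up to logarithms, how close to optimal a test can be in the worst case if it must control false alarms under every improvement.

The rewards of an episode of length $T$ are Gaussian with a known, unchanged covariance. A degradation lowers some mean rewards and raises none, and its size is its Mahalanobis distance from the set of improvements. A test that knows the degradation in advance needs only constant distance. For large $T$, we construct a covariance for which every valid test misses some degradation at distance at least $T^{1/3}/\log^5T$. This holds even for degradations that lower a prescribed fraction of the steps by equal amounts. Conversely, for every covariance, a test based on one linear program detects all degradations beyond distance $O((T\log T)^{1/3})$. Likelihood-ratio tests can require order $T^{1/2}$.

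## 1. Introduction

After a reinforcement learning (RL) agent is deployed, its rewards are often the only evidence of how well it works. Greenberg and Mannor (2021) showed that the covariance of the rewards within an episode can make a drop much easier to detect. For Gaussian rewards, their Uniform Degradation Test (UDT) is optimal when all steps lose the same amount. Their Partial Degradation Test (PDT) addresses a loss on an unknown subset of the steps.

Two questions remain open. The first concerns **the direction of the change**. The goal is to decide whether the rewards became smaller, but the tests are calibrated only against no change. For the covariance $\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$, UDT has weights $(3,-1)$, so it reports a large gain at the second step as a degradation.

The second concerns **the cost of not knowing which steps degrade**. Their Theorem 4.3 bounds the power lost by PDT by $O(\epsilon)$ as the drop $\epsilon$ tends to zero, with the other parameters fixed. In that limit, every test of size $\alpha$ has power $\alpha+O(\epsilon)$. The bound therefore does not say how many episodes reliable detection takes.

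We study the two questions together. We require false alarm control under all improvements, and compare a test with an oracle that obeys the same requirement but knows the degradation. **In the worst case, the test needs $T^{2/3}$ times as many episodes as the oracle, up to logarithms.** Equivalently, it needs a signal larger by a factor $T^{1/3}$.

Table 1 places this result between two known ones. To our knowledge, the exponents $1/4$ and $1/2$ were the best previous bounds for our problem.

| No alarm under | Alarm under | Required distance |
|---|---|---|
| no change | degradation | $T^{1/4}$ (Baraud, 2002; Wei et al., 2019) |
| **any improvement** | **degradation** | $\mathbf{T^{1/3}}$ **(this work)** |
| any improvement | changes of arbitrary signs | $T^{1/2}$ (Juditsky & Nemirovski, 2002; Blanchard et al., 2018) |

*Table 1. Mahalanobis distance from the null hypothesis needed for detection, for the worst covariance and up to logarithms.*

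Sections 2 and 3 define the problem. Section 4 gives the lower bound, and Section 5 gives a test that attains it up to logarithms. Section 6 discusses earlier work, and the appendices contain the full proofs.

Our main contribution is the lower bound. It applies to all tests, with no computational assumption. Its covariance is built from noise that is strong at every other dyadic time scale.

## 2. Preliminaries

**Episodic signal:** Episodes are independent, and the rewards of an episode are $X\sim N(\mu_0-\theta,\Sigma)$ in $\mathbb R^T$, with $T\ge2$. The reference mean $\mu_0$ and the positive definite matrix $\Sigma$ are known. We work with the observed loss
$$Y=\mu_0-X\sim N(\theta,\Sigma).$$
For $K$ complete episodes, the average loss multiplied by $\sqrt K$ is sufficient and has law $N(\sqrt K\theta,\Sigma)$. We therefore state all results for one episode.

**Degradation and improvement:** Vector inequalities are coordinatewise. A *degradation* is a vector $\theta\ge0$. An *improvement* is a vector $\theta\le0$, including $\theta=0$. For $p\in(0,1)$, let $\mathcal A_p$ be the set of vectors in $\{0,1\}^T$ with $\lceil pT\rceil$ ones. The *partial degradations* of Greenberg and Mannor are the vectors $\epsilon a$ with $\epsilon>0$ and $a\in\mathcal A_p$.

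**Tests and notation:** A test is a function $\psi:\mathbb R^T\to[0,1]$, and its alarm probability is $E_\theta\psi$. We write $\Phi$ for the standard normal CDF, $q_\alpha=\Phi^{-1}(\alpha)$, and $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$. Total variation distance is denoted by TV. Logarithms are natural. We fix $0<\alpha<\beta<1$ throughout.

## 3. Problem Setup

**Setup 1 (One-sided degradation test).** A test is *one-sided* if $E_\theta\psi\le\alpha$ for every improvement $\theta$. The goal is a one-sided test with power at least $\beta$ against all sufficiently large degradations.

Any test of size $\alpha$ at $\theta=0$ is one-sided if raising a reward can never create an alarm. UDT and PDT need not be one-sided. They alarm on large values of $\mathbf 1^\top\Sigma^{-1}Y$ and $\max_{a\in\mathcal A_p}a^\top\Sigma^{-1}Y$, respectively. If one of the linear forms involved has a negative coefficient, a large enough improvement at that step drives the alarm probability to one.

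**Definition 3.1 (Separation).** The separation of $\theta$ is
$$\Delta(\theta)=\Delta_\Sigma(\theta)=\min_{\eta\le0}\|\theta-\eta\|_{\Sigma^{-1}}.$$

The following standard fact shows that the separation determines the power of the oracle.

**Proposition 3.1 (Power against a known degradation).** *Let $W=\{w\ge0:w^\top\Sigma w\le1\}$. Then*
$$\Delta(\theta)=\max_{w\in W}w^\top\theta. \tag{1}$$
*The largest power at $\theta$ of a one-sided test is $\Phi(q_\alpha+\Delta(\theta))$.*

*Proof sketch (full proof in Appendix B).* The Neyman–Pearson test of $\theta$ against its nearest improvement has nonnegative weights, so it is one-sided. ∎

Thus the oracle needs separation $q_\beta-q_\alpha$, whatever $T$ and $\Sigma$ are.

**Definition 3.2 (Detection radius).** Let $\rho(\Sigma)$ be the infimum of the numbers $r$ for which some one-sided test has power at least $\beta$ at every $\theta\ge0$ with $\Delta(\theta)\ge r$. Let $\rho_T$ be the supremum of $\rho(\Sigma)$ over all positive definite $T\times T$ matrices.

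## 4. Limits of One-Sided Tests

**Theorem 4.1 (Lower bound for partial degradation).** *Fix $p\in(0,1)$. For every sufficiently large $T$, there are a positive definite $\Sigma$ and an $\epsilon>0$ with the following property. For every test $\psi$, there are $a,a'\in\mathcal A_p$ such that*
$$\Delta(\epsilon a)\ge\frac{T^{1/3}}{\log^5T}
\qquad\text{and}\qquad
E_{\epsilon a}\psi\le E_{-\epsilon a'}\psi+\frac{C}{\sqrt{\log T}},$$
*where $C$ is an absolute constant. In particular, $\rho_T\ge T^{1/3}/\log^5T$ for large $T$.*

Every one-sided test therefore has power at most $\alpha+o(1)$ at some partial degradation that the oracle would detect even if it were $T^{1/3-o(1)}$ times smaller. The comparison is made at that same degradation. Other patterns in $\mathcal A_p$ may be hard for the oracle too.

*Proof sketch (full proof in Appendix A).* Take $n$ blocks of $n^2$ steps, where $n=2^L$. Identify the steps of a block with the plays of a game in which two players alternately choose one bit, for $L$ rounds. A strategy of Player I is compatible with a set $S$ of $n$ plays. A strategy of Player II is compatible with a set $D$ of $n$ plays. Two opposing strategies determine one play, so $|S\cap D|=1$.

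Add strong noise along the vectors $\mathbf 1_D-\mathbf 1/n$, and moderate noise common to all steps. This hides a constant shift on a set $D$. The strong noise cancels in a sum over $S$, so an oracle easily detects a loss on one set $S$ per block.

The main step shows that signed vectors supported on a few sets $D$ can reproduce the first $2L$ moments of a random $\mathbf 1_S$, using a signed mixture. Splitting this mixture by sign gives two nearly indistinguishable priors. Adding hidden shifts makes the first prior nonnegative, and subtracting them makes the second nonpositive. Finally, we encode the integer amplitudes by zeros and ones. ∎

The construction has a polynomially large condition number. Some such growth is necessary.

**Proposition 4.1 (Well-conditioned rewards).** *If $\Sigma$ has condition number $\kappa$, then $\rho(\Sigma)\le C_{\alpha,\beta}\sqrt\kappa\,T^{1/4}$.*

*Proof sketch (full proof in Appendix B).* Add noise to make the covariance a multiple of the identity, and sum the squares of the positive losses. ∎

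For independent rewards, which can be rescaled to have $\kappa=1$, the exponent is therefore still $1/4$. The exponent $1/3$ is caused by correlation.

## 5. A One-Sided Degradation Test (ODT)

Our test builds a confidence polytope for $\theta$ and alarms when the polytope contains no improvement. It first rescales the steps so that the covariance has equal row sums. In these units, UDT coincides with the simple mean.

> **Algorithm 1: ODT**
>
> **Input:** covariance $\Sigma$, observed loss $Y$, error probability $\gamma\in(0,1)$.
>
> 1. Let $v>0$ minimize $\frac12v^\top\Sigma v-T\sum_i\log v_i$, and put $V=\operatorname{diag}(v)$. Replace $(Y,\Sigma)$ by $(VY,V\Sigma V)$.
> 2. Set $t_0=\sqrt{2\log(4/\gamma)}$, $t_1=\sqrt{2\log(4T/\gamma)}$, $R=(2Tt_0t_1^2)^{1/3}$ and $\lambda=R^2/t_1^2$.
> 3. Define
> $$\mathcal C=\Big\{z:\ |\mathbf 1^\top z|\le Tt_0,\quad \|(\Sigma+\lambda I)^{-1}z\|_\infty\le\frac{t_1}{2\sqrt\lambda}\Big\}.$$
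> 4. Alarm if there is no $\eta\le0$ with $Y-\eta\in\mathcal C$.

The scaling is a convex problem, solved once before deployment. Step 4 is a linear feasibility problem with $T$ variables and $O(T)$ constraints.

**Theorem 5.1 (Upper bound for every covariance).** *Let $Z\sim N(0,\Sigma)$. With probability at least $1-\gamma$, the following hold simultaneously for all $\theta$ when ODT is applied to $\theta+Z$:*

1. *If $\theta\le0$, there is no alarm.*
2. *If $\theta\ge0$ and $\Delta(\theta)>2R$, there is an alarm.*

*Taking $\gamma=\min(\alpha,1-\beta)$ gives $\rho_T\le C_{\alpha,\beta}(T\log T)^{1/3}$.*

*Proof sketch (full proof in Appendix B).* Suppose the confidence polytope contains both a degradation $\theta$ and an improvement $\eta$. Their difference is nonnegative, so the constraint on its sum bounds its $\ell_1$ norm. The scaling also gives $\|w\|_1\le1$ for all $w\in W$. These two bounds and the second constraint of $\mathcal C$ imply $w^\top(\theta-\eta)\le2R$. ∎

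Since the guarantee is simultaneous, the change may depend on the trajectory. An example is an increased action cost under a fixed policy, provided that the realized loss has separation above $2R$.

Theorems 4.1 and 5.1 together give, for large $T$,
$$\frac{T^{1/3}}{\log^5T}\ \le\ \rho_T\ \le\ C_{\alpha,\beta}(T\log T)^{1/3}. \tag{2}$$

UDT and PDT were derived from likelihood ratios. That approach does not reach (2). For the null hypothesis $\theta\le0$, the likelihood-ratio statistic is $\Delta(Y)^2$ against unrestricted alternatives, and $\Delta(Y)^2-\Delta(-Y)^2$ against $\theta\ge0$.

**Proposition 5.1 (Suboptimality of likelihood-ratio tests).** *For large $T$, there are a covariance with condition number below $7$ and a degradation $\theta$ with $\Delta(\theta)\ge\sqrt T/5$ such that every one-sided test depending only on $(\Delta(Y),\Delta(-Y))$ has power at most $\alpha+o(1)$ at $\theta$.*

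*Proof sketch (full proof in Appendix B).* Correlate the last step with the sum of the others. The maximizer in (1) then ignores the last step until its loss is of order $\sqrt T$. ∎

## 6. Related Work

**Degradation tests for episodic signals** were introduced by Greenberg and Mannor (2021). We use their Gaussian model and their degradation hypotheses, and enlarge their null hypothesis. Their optimality theorem for uniform degradation concerns a single known direction and is unaffected by our results.

**Multivariate one-sided tests** go back to the likelihood-ratio tests of Kudô (1963) and Perlman (1969). O'Brien (1984) used inverse-covariance weights for clinical trials with several endpoints. Silvapulle (1997) illustrated how correlation can make a test reject on data pointing the wrong way, and Cohen and Sackrowitz (1998) studied tests that avoid this behavior. Our results quantify the worst-case cost of such protection as the dimension grows.

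**Minimax separation rates** for a point null are classical (Baraud, 2002). Wei et al. (2019) treat nested convex cones, including a point null against the orthant. Kotekal and Gao (2021) study sparse signals under structured correlation, and Abdalla et al. (2026) study general sets of shift directions. For an orthant null and unrestricted alternatives, the distance is $T^{1/2}$ up to logarithms even with independent noise (Juditsky & Nemirovski, 2002; Blanchard et al., 2018). Those lower bounds use alternatives with coordinates of both signs. By Proposition 4.1, they cannot extend to degradations with independent noise.

**Our techniques** build on several established ideas. Moment matching for Gaussian mixtures follows Lepski et al. (1999) and Cai and Low (2011). The signed strategy sets are the vertices of a polar pair of Hanner (1956) polytopes. The step specific to this work is Lemma 2, which represents the moments of one player's sets through those of the other. In ODT, the scaling is due to Marshall and Olkin (1968). The $\ell_\infty$ constraint follows the Dantzig selector (Candès & Tao, 2007) and polyhedral estimation (Juditsky & Nemirovski, 2020).

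## 7. Summary

For Gaussian rewards with known covariance, telling an unknown degradation from every improvement requires separation $T^{1/3}$ in the worst case, up to logarithms. The lower bound already holds for partial degradations. ODT attains the exponent with one linear program, while likelihood-ratio tests do not.

The exact logarithmic factor in (2) remains open. Our constants are not optimized, and we make no claim about performance on short episodes or particular RL benchmarks. It would be useful to characterize $\rho(\Sigma)$ for a given covariance, and to allow the covariance to be estimated.

## A. The Lower Bound: Formal Development

### A.1 Strategy sets

Fix $L\ge1$ and put $n=2^L$. Consider the complete binary tree of depth $2L$, which has $n^2$ leaves. Internal nodes at even depth, including the root, belong to Player I. The other internal nodes belong to Player II.

**Definition A.1 (Strategy sets).** Choose one child at every I-node. The leaves whose paths from the root respect these choices form a *I-set*. Define *II-sets* in the same way using the II-nodes. A *random* I-set or II-set uses independent fair choices. A *signed II-set* is a vector with entries $\pm1$ on a II-set and zero elsewhere. The same definitions apply within any subtree.

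Each I-set $S$ and II-set $D$ of the full tree has $n$ elements.

The Haar vector of an internal node equals $1$ on the leaves below its left child, $-1$ on those below its right child, and $0$ elsewhere. These vectors and $\mathbf 1$ form an orthogonal basis of $\mathbb R^{n^2}$. Let $H$ be the span of the Haar vectors of the II-nodes.

A I-set has equally many leaves below the two children of any II-node. Likewise, a II-set is balanced at every I-node. Hence
$$\mathbf 1_S\perp H,\qquad \mathbf 1_D-\mathbf 1/n\in H. \tag{3}$$

**Lemma 1 (Overlap of two strategies of one player).** *Let $O$ be the size of the intersection of two independent random I-sets, or of two independent random II-sets. Then $EO^q\le q!\,(3L)^q$ for every integer $q\ge1$.*

*Proof.* Put $\tau=\log(1+1/(2L))\ge1/(3L)$. We compute $\phi=Ee^{\tau O}$ from the leaves upward. At a leaf, $\phi=1+1/(2L)$.

At the player's own node, the two strategies agree with probability $1/2$, so $\phi$ becomes $(1+\phi)/2$. At the opponent's node, two independent overlaps are added, so $\phi$ becomes $\phi^2$. In either order, one round maps $1+x$ to at most $1+x+x^2/2$.

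By induction, after $i\le L$ rounds we have $x\le1/(2L)+i/(2L^2)\le1/L$. Therefore $\tau^qEO^q/q!\le Ee^{\tau O}-1\le1$. ∎

From now on, $S$ and $\tilde S$ are independent random I-sets. Put $\nu_l=E|S\cap\tilde S|^l$, with $\nu_0=1$.

**Lemma 2 (Transfer of moments between the players).** *For every $l\ge1$, there is a random tuple $(y_1,\dots,y_l)$ of signed II-sets such that*
$$E\,\mathbf 1_S^{\otimes l}=\nu_l\,E[y_1\otimes\cdots\otimes y_l], \tag{4}$$
*and the support of each $y_i$ is distributed as a random II-set.*

*Proof.* We use induction on the height of a subtree, for all $l$ at once. At a leaf, take $y_i=1$.

At an internal node, let $\mathcal M_l^0$ and $\mathcal M_l^1$ be the left side of (4) for the two child subtrees. Let $\nu_l'$ be their common overlap moment. Vectors on a child subtree are extended by zero.

*At a I-node*, the set $S$ lies below a uniformly chosen child. Thus
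$$E\,\mathbf 1_S^{\otimes l}=\tfrac12(\mathcal M_l^0+\mathcal M_l^1),\qquad \nu_l=\tfrac12\nu_l'.$$
Take independent tuples $(y_i^0)$ and $(y_i^1)$ for the two children. Independently, take $\sigma\in\{\pm1\}^l$ uniform subject to $\prod_i\sigma_i=1$. Set
$$y_i=y_i^0+\sigma_iy_i^1.$$
The support of $y_i$ is a union of independent random II-sets of the two children, as required.

The expectation of $\prod_{i\in J}\sigma_i$ is one for $J=\emptyset$ and $J=\{1,\dots,l\}$, and zero otherwise. So all mixed terms vanish, and
$$E[y_1\otimes\cdots\otimes y_l]=(\mathcal M_l^0+\mathcal M_l^1)/\nu_l'.$$
This gives (4).

*At a II-node*, $S$ is a union of independent random I-sets of the two children. Thus
$$E\,\mathbf 1_S^{\otimes l}=\sum_{J\subseteq\{1,\dots,l\}}\mathcal M^0_{|J|}\otimes\mathcal M^1_{l-|J|},
\qquad
\nu_l=\sum_J\nu'_{|J|}\nu'_{l-|J|},$$
where the first tensor factor occupies the positions in $J$.

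Choose $J$ with probability $\nu'_{|J|}\nu'_{l-|J|}/\nu_l$. Fill the positions in $J$ with a tuple for the first child, and the other positions with an independent tuple for the second child. Then (4) holds. By symmetry, each position is assigned to each child with probability $1/2$, so its support is a random II-set. ∎

### A.2 Two priors on one block

Define
$$\Lambda=\lceil12L(1+\log L)\rceil,\qquad M=2L^2\Lambda,\qquad \epsilon=\frac1{M\sqrt{12L}}. \tag{5}$$

**Definition A.2 (Covers).** A *cover* is a sum of exactly $M$ indicators of II-sets, with repetitions allowed. An integer vector $y$ is *covered* if $|y|\le F$ for some cover $F$.

**Lemma 3 (Indistinguishable priors).** *There are finitely supported probability measures $\pi_0,\pi_1$ on $\mathbb Z^{n^2}$ such that:*

1. *$\pi_0$ is supported on covered vectors.*
2. *$\pi_1$ is supported on covered vectors and indicators of I-sets, and gives the latter probability at least $1/2$.*
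3. *The mixtures $\int N(\epsilon y,I)\,d\pi_i(y)$, for $i=0,1$, are within $n^{-2}$ in TV.*

*Proof.* **Step 1: a differentiation formula.** For $t\in\{-L,\dots,L\}$, let $c_t$ be the derivative at zero of the Lagrange basis polynomial of the node $t$. Interpolation on these nodes is exact up to degree $2L$, so
$$\sum_tc_tt^q=\mathbb 1\{q=1\},\qquad 0\le q\le2L. \tag{6}$$
By symmetry, $c_0=0$. For $t\ne0$,
$$|c_t|=\frac{(L!)^2}{|t|\,(L-t)!\,(L+t)!}\le\frac1{|t|}.$$
Hence $\sum_t|c_t|\le2(1+\log L)$.

**Step 2: matching the moments.** For $1\le l\le2L$, take the tuple of Lemma 2 and define the signed measure
$$\omega_l=\frac{\nu_l}{l!\,\Lambda^l}\sum_{t_1,\dots,t_l}c_{t_1}\cdots c_{t_l}\ \operatorname{Law}\Big(\Lambda\sum_{i=1}^lt_iy_i\Big).$$
By Lemma 1 and (5), the absolute values of the coefficients sum to at most
$$\Big(\frac{6L(1+\log L)}{\Lambda}\Big)^l\le2^{-l}. \tag{7}$$
Every vector in the support is bounded in absolute value by $\Lambda L\sum_i|y_i|$. This is a sum of at most $M$ indicators of II-sets, so the vector is covered.

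Fix $0\le q\le2L$ and expand $(\sum_it_iy_i)^{\otimes q}$. By (6), a term survives the summation over $t_1,\dots,t_l$ only if each $t_i$ appears exactly once. This requires $q=l$. In that case there are $l!$ surviving terms. Each has expectation $E\mathbf 1_S^{\otimes l}/\nu_l$, because the tensor in (4) is symmetric. Therefore
$$\int y^{\otimes q}\,d\omega_l=\mathbb 1\{q=l\}\,E\,\mathbf 1_S^{\otimes l}.$$
It follows that $\omega=\delta_0+\sum_{l=1}^{2L}\omega_l$ has the same moments as $\mathbf 1_S$ in orders $0,\dots,2L$.

Write the Jordan decomposition as $\omega=\omega^+-\omega^-$, and let $b$ be the mass of $\omega^-$. Then $b\le1$ by (7), and $\omega^+$ has mass $1+b$. Set
$$\pi_0=\frac{\omega^+}{1+b},\qquad
\pi_1=\frac{\operatorname{Law}(\mathbf 1_S)+\omega^-}{1+b}.$$
These measures satisfy claims 1 and 2, and their moments agree up to order $2L$.

**Step 3: the higher moments.** We use the Euclidean norm on tensors. For $q\ge1$, Lemma 1 gives
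$$\|E\,\mathbf 1_S^{\otimes q}\|^2=\nu_q\le q!\,(3L)^q.$$

Take two independent copies of the tuple defining $\omega_l$, with supports $D_i$ and $\tilde D_k$. For all choices of the coefficients,
$$\Big|\Big\langle\Lambda\sum_it_iy_i,\ \Lambda\sum_k\tilde t_k\tilde y_k\Big\rangle\Big|
\le\Lambda^2L^2\sum_{i,k\le l}|D_i\cap\tilde D_k|.$$
The sum has at most $4L^2$ terms, and each is an overlap of two independent random II-sets. Minkowski's inequality, Lemma 1 and (7) give
$$\Big\|\int y^{\otimes q}\,d\omega_l\Big\|^2
=\iint\langle y,\tilde y\rangle^q\,d\omega_l\,d\omega_l
\le4^{-l}q!\,(3LM^2)^q.$$
Since $\pi_1-\pi_0=(\operatorname{Law}(\mathbf 1_S)-\omega)/(1+b)$, the triangle inequality yields
$$\Big\|\int y^{\otimes q}\,d(\pi_1-\pi_0)\Big\|^2\le4\,q!\,(3LM^2)^q. \tag{8}$$

**Step 4: total variation.** Let $f_i$ be the density of the $i$th mixture relative to $N(0,I)$. In $L^2(N(0,I))$, the densities of $N(\epsilon y,I)$ and $N(\epsilon\tilde y,I)$ have inner product $e^{\epsilon^2\langle y,\tilde y\rangle}$. Expand this exponential, and use the matched moments, (8) and $3LM^2\epsilon^2=1/4$:
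$$\|f_1-f_0\|_{L^2}^2
=\sum_{q\ge0}\frac{\epsilon^{2q}}{q!}\Big\|\int y^{\otimes q}\,d(\pi_1-\pi_0)\Big\|^2
\le4\sum_{q>2L}4^{-q}=\tfrac43n^{-4}.$$
The TV distance is at most $\frac12\|f_1-f_0\|_{L^2}\le n^{-2}$. ∎

### A.3 The covariance

Concatenate $n$ blocks, for a total of $n^3$ steps. Let $\Pi$ be the orthogonal projection onto the direct sum of the $n$ copies of $H$. Put $u=\mathbf 1/n^{3/2}$, so that $\|u\|=1$ and $\Pi u=0$. Define
$$\Sigma_*=I+\Gamma,\qquad \Gamma=n\,uu^\top+n^2\,\Pi. \tag{9}$$

**Lemma 4 (Hiding the direction).** *There are random vectors $h_0,h_1\in\{0,\dots,2M\}^{n^3}$ such that:*

1. *The mixtures of $N(\epsilon h_1,\Sigma_*)$ and of $N(-\epsilon h_0,\Sigma_*)$ are within $1/n+(6L)^{-1/2}$ in TV.*
2. *With probability at least $1-e^{-n/8}$, we have $\Delta_{\Sigma_*}(\epsilon h_1)\ge\epsilon n/\sqrt8$.*

*Proof.* For $i=0,1$, let $y^{(i)}$ consist of $n$ independent blocks drawn from $\pi_i$. For each covered block, fix a cover that dominates its absolute value. For each remaining block, fix any cover. Concatenate the covers into $F^{(i)}$, and set
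$$h_1=y^{(1)}+F^{(1)},\qquad h_0=F^{(0)}-y^{(0)}.$$
The entries of a cover lie in $[0,M]$. By Lemma 3, both vectors therefore have entries in $\{0,\dots,2M\}$.

*Claim 1.* Write the noise as $Z+G$, with independent $Z\sim N(0,I)$ and $G\sim N(0,\Gamma)$. The two observations are
$$(\epsilon y^{(1)}+Z)+(G+\epsilon F^{(1)})
\quad\text{and}\quad
(\epsilon y^{(0)}+Z)+(G-\epsilon F^{(0)}).$$

By (3), any concatenation $F$ of covers satisfies $F=(M/n)\mathbf 1+\Pi F$. Thus $F$ lies in the range of $\Gamma$. Each of its blocks has norm at most $M\sqrt n$, so $\|F\|^2\le M^2n^2$. Writing $\Gamma^\dagger$ for the pseudoinverse, we get
$$\epsilon^2F^\top\Gamma^\dagger F
=\epsilon^2\Big(\frac{(M/n)^2n^3}{n}+\frac{\|\Pi F\|^2}{n^2}\Big)
\le2\epsilon^2M^2=\frac1{6L}.$$

By Pinsker's inequality, shifting a Gaussian changes its law in TV by at most half the Mahalanobis length of the shift. Conditionally on $y^{(i)}$, we can therefore delete the term $\pm\epsilon F^{(i)}$ at a cost of $\frac12(6L)^{-1/2}$. After both deletions, Lemma 3 bounds the remaining TV distance by $n\cdot n^{-2}$.

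*Claim 2.* Let $k$ be the number of blocks of $y^{(1)}$ that are indicators of I-sets. By Hoeffding's inequality, $k\ge n/4$ with probability at least $1-e^{-n/8}$.

On this event, let $w$ be the indicator of the union of these $k$ sets. It has $kn$ ones, and $\Pi w=0$ by (3). Hence
$$w^\top\Sigma_*w=kn+k^2\le2kn,\qquad w^\top h_1\ge kn.$$
By (1), $\Delta_{\Sigma_*}(\epsilon h_1)\ge\epsilon\sqrt{kn/2}\ge\epsilon n/\sqrt8$. ∎

### A.4 Proof of Theorem 4.1

Put $m=\lceil pT\rceil$. Choose the largest $L$ such that
$$2Mn^3\le\min(m,T-m).$$
Then $L\sim\log_8T$ and $M=O(L^3\log L)$. By maximality, $n^3\ge c_pT/M$ for some $c_p>0$. Take $\epsilon$ from (5).

**Encoding by zeros and ones.** Among the $T$ steps, choose $n^3$ disjoint groups of size $2M$. Let $B$ be the $n^3\times T$ matrix that sums each group.

Every $h\in\{0,\dots,2M\}^{n^3}$ equals $Ba$ for some $a\in\mathcal A_p$. Indeed, place $h_i$ ones in group $i$. This uses at most $m$ ones, and at least $m$ ungrouped steps are available to bring the total to $m$. In this way, lift $h_0,h_1$ to random patterns $a_0,a_1\in\mathcal A_p$.

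Define the covariance by
$$\Sigma^{-1}=B^\top\Sigma_*^{-1}B+T^{-1}I.$$

**Separation.** We have $\|x\|_{\Sigma^{-1}}\ge\|Bx\|_{\Sigma_*^{-1}}$, and $B$ maps improvements to improvements. Hence $\Delta_\Sigma(\theta)\ge\Delta_{\Sigma_*}(B\theta)$. By Lemma 4, for large $T$ and with probability at least $1-e^{-n/8}$,
$$\Delta_\Sigma(\epsilon a_1)\ge\frac{n}{M\sqrt{96L}}
\ge\frac{(c_pT)^{1/3}}{M^{4/3}\sqrt{96L}}
\ge\frac{T^{1/3}}{\log^5T}. \tag{10}$$
The last step uses $M^{4/3}\sqrt L=O(L^{9/2}\log^{4/3}L)=o(\log^5T)$.

**Indistinguishability.** If $U\sim N(B\theta,\Sigma_*)$ and $U'\sim N(\theta,TI)$ are independent, then
$$\Sigma\big(B^\top\Sigma_*^{-1}U+T^{-1}U'\big)\sim N(\theta,\Sigma).$$
It thus suffices to compare the laws of $(U,U')$ under $\theta=\epsilon a_1$ and $\theta=-\epsilon a_0$.

In both cases $\|\theta\|/\sqrt T\le\epsilon$. Replacing $U'$ by an independent $N(0,TI)$ vector therefore costs at most $\epsilon/2$ in TV in each case. Lemma 4 applies to $U$. So the two mixtures for $Y$ are within
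$$\delta=1/n+(6L)^{-1/2}+\epsilon$$
in TV.

For any test $\psi$, let $a$ minimize $E_{\epsilon a}\psi$ among the patterns with $\Delta(\epsilon a)\ge T^{1/3}/\log^5T$. Let $a'$ maximize $E_{-\epsilon a'}\psi$ over $\mathcal A_p$. Averaging over $a_1$ and $a_0$ and using (10), we obtain
$$E_{\epsilon a}\psi\le E_{-\epsilon a'}\psi+\delta+e^{-n/8}.$$
The error is $O(1/\sqrt{\log T})$. For large $T$ it is below $\beta-\alpha$, which gives the bound on $\rho_T$. ∎

## B. Remaining Proofs

**Proof of Proposition 3.1.** For $w\in W$ and $\eta\le0$, the Cauchy–Schwarz inequality gives
$$w^\top\theta\le w^\top(\theta-\eta)\le\|\theta-\eta\|_{\Sigma^{-1}}.$$
If $\Delta(\theta)=0$, then $\theta\le0$ and both claims are immediate.

Otherwise, let $\eta$ be the nearest improvement, and put $w=\Sigma^{-1}(\theta-\eta)/\Delta(\theta)$. The optimality conditions for $\eta$ give $w\ge0$ and $w^\top\eta=0$. Moreover, $w^\top\Sigma w=1$ and $w^\top\theta=\Delta(\theta)$. This proves (1).

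The test $\mathbb 1\{w^\top Y>-q_\alpha\}$ is one-sided and has power $\Phi(q_\alpha+\Delta(\theta))$. It is the Neyman–Pearson test of size $\alpha$ for $\eta$ against $\theta$, so no one-sided test has more power. ∎

**Proof of Proposition 4.1.** Rescale so that the largest eigenvalue of $\Sigma$ is one. Then $\Delta(\theta)^2\le\kappa\|\theta\|^2$. Add independent $N(0,I-\Sigma)$ noise to obtain $Y'\sim N(\theta,I)$, and let $Q=\sum_i(Y_i')_+^2$.

For a standard normal $\xi$, the function $f(x)=E(x+\xi)_+^2$ satisfies $f(0)=1/2$ and $f'(0)>0$. Also $f''(x)=2\Phi(x)\ge1$ for $x\ge0$. The Gaussian Poincaré inequality gives $\operatorname{Var}\big((x+\xi)_+^2\big)\le4(1+x^2)$. Thus, for $\theta\ge0$,
$$E_\theta Q\ge\frac{T+\|\theta\|^2}{2},\qquad
\operatorname{Var}_\theta Q\le4T+4\|\theta\|^2,$$
and $E_0Q=T/2$.

Alarm when $Q>T/2+2\sqrt{T/\alpha}$. By Chebyshev's inequality, the alarm probability at $\theta=0$ is at most $\alpha$. Since $Q$ is nondecreasing in each coordinate, the test is one-sided. Chebyshev's inequality also gives power at least $\beta$ when $\theta\ge0$ and $\|\theta\|^2\ge C_{\alpha,\beta}^2\sqrt T$. ∎

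**Proof of Theorem 5.1.** *Scaling.* The objective in Step 1 is strictly convex. It tends to infinity at the boundary of the positive orthant and at infinity. So it has a unique minimizer, which satisfies $v_i(\Sigma v)_i=T$ for all $i$. Equivalently, $V\Sigma V\mathbf 1=T\mathbf 1$.

A positive diagonal scaling preserves degradations, improvements and separations. We may therefore assume that $\Sigma\mathbf 1=T\mathbf 1$. Then $\mathbf 1^\top\Sigma\mathbf 1=T^2$, and every $w\in W$ satisfies
$$\|w\|_1=\frac{w^\top\Sigma\mathbf 1}{T}
\le\frac{\sqrt{w^\top\Sigma w}\,\sqrt{\mathbf 1^\top\Sigma\mathbf 1}}{T}\le1. \tag{11}$$

*The noise event.* The variable $\mathbf 1^\top Z/T$ is standard normal. The covariance of $(\Sigma+\lambda I)^{-1}Z$ has eigenvalues $s/(s+\lambda)^2\le1/(4\lambda)$, where $s$ ranges over the eigenvalues of $\Sigma$. A union bound gives
$$P(Z\notin\mathcal C)\le2e^{-t_0^2/2}+2Te^{-t_1^2/2}=\gamma.$$
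Assume from now on that $Z\in\mathcal C$. If $\theta\le0$, then $\eta=\theta$ is feasible in Step 4, so there is no alarm.

*Detection.* Suppose that $\theta\ge0$ and there is no alarm. Let $\eta\le0$ be feasible, and put
$$x=\theta-\eta=(Y-\eta)-Z,\qquad g=(\Sigma+\lambda I)^{-1}x.$$
Then $x\ge\theta\ge0$. Since $\mathcal C$ is convex and symmetric, $x\in2\mathcal C$. Consequently,
$$\|x\|_1=\mathbf 1^\top x\le2Tt_0,\qquad
\|g\|_\infty\le\frac{t_1}{\sqrt\lambda}=\frac{t_1^2}{R}.$$
It follows that
$$g^\top\Sigma g\le g^\top(\Sigma+\lambda I)g=g^\top x\le\frac{2Tt_0t_1^2}{R}=R^2.$$
For every $w\in W$, the Cauchy–Schwarz inequality and (11) now give
$$w^\top\theta\le w^\top x=w^\top\Sigma g+\lambda w^\top g
\le\sqrt{g^\top\Sigma g}+\lambda\|g\|_\infty\le2R.$$
By (1), $\Delta(\theta)\le2R$. ∎

**Proof of Proposition 5.1.** Put $d=T-1$ and
$$\Sigma=\begin{pmatrix}I_d&\mathbf 1/\sqrt d\\ \mathbf 1^\top/\sqrt d&2\end{pmatrix},
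\qquad \theta=\frac{\sqrt d}{3}\,e_T.$$
The eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$, so its condition number is below $7$. Taking $w=e_T/\sqrt2$ in (1) gives $\Delta(\theta)\ge\sqrt{d/18}\ge\sqrt T/5$ for $T\ge4$.

Optimizing the scale of $w$ in (1) shows that
$$\Delta(y)^2=\max_{w\ge0}\big(2w^\top y-w^\top\Sigma w\big).$$
The vector $w=((y_1)_+,\dots,(y_d)_+,0)$ satisfies the optimality conditions of this concave problem whenever
$$y_T\le d^{-1/2}\sum_{i\le d}(y_i)_+. \tag{12}$$
In that case $\Delta(y)^2=\sum_{i\le d}(y_i)_+^2$, which does not involve $y_T$.

Let $Z\sim N(0,\Sigma)$. For each of the four vectors $\pm Z$ and $\pm(\theta+Z)$, the right side of (12) is $\sqrt{d/(2\pi)}+O_P(1)$. The left side is at most $\sqrt d/3+O_P(1)$. Since $1/3<1/\sqrt{2\pi}$, condition (12) holds for all four vectors with probability tending to one.

On that event, the pair $(\Delta(Y),\Delta(-Y))$ is the same for $Y=Z$ and for $Y=\theta+Z$. Any one-sided test based on this pair therefore has power at most $\alpha+o(1)$ at $\theta$. ∎
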